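# Exact Sequence Interpolation with Sparse Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many attention layers a transformer needs to interpolate $N$ sequences of arbitrary length exactly, when each token may attend to at most $k$ tokens per layer. In the worst case over datasets, and uniformly in $N$ and $k$, the answer is
$$\Theta\left(1+\sqrt{\frac{\log N}{\log(k\log N)}}\right).$$
The upper bound holds in every dimension $d\ge2$ for single-head hardmax or top-$k$ softmax transformers with feed-forward width four. It uses $\mathcal O(dM)$ parameters, where $M$ is the total output length. The lower bound holds for two-class datasets, even with $k$ heads and arbitrary dimension, scores and token-wise maps. For $k=1$, this replaces the $\mathcal O(N)$ attention layers in the leader-based construction of Alcalde, Fantuzzi and Zuazua by the optimal order $\sqrt{\log N/\log\log N}$, with the same order of parameters.

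**Keywords:** Transformers, Exact Interpolation, Hardmax Attention, Top-$k$ Attention, Depth Lower Bounds

## 1 Introduction

In a transformer [2], tokens learn about their context only through the attention layers. To fit a dataset whose input sequences share tokens, these layers must tell every token enough about the sequence it belongs to.

Alcalde, Fantuzzi and Zuazua [1] achieve this with a number of parameters that does not depend on the input lengths. In each attention layer of their hardmax construction, every token follows a single *leader*, and up to $2N-1$ such layers are used for $N$ sequences. At the other extreme, one layer can tell the sequences apart if every token attends to all tokens [5, 6]. We ask how many layers are really needed when tokens follow one leader at a time, or $k$ at a time.

### 1.1 Summary of contributions

- *A sharp relation between sparsity and depth.* We find the optimal number of attention layers up to absolute constants, for all $N$ and $k$.
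- *No extra cost in parameters.* The optimum is attained in the architecture of [1], with the same order of blocks and parameters.
- *Limits of multi-head attention.* It is asked in [1] whether several heads can shorten the separation of sequences. Once the single-head construction is optimized, polylogarithmically many sparse heads save at most a constant factor in attention layers.

### 1.2 Problem statement

As in [1], a *dataset* consists of pairwise distinct, finite, nonempty sets $X^1,\dots,X^N\subset\mathbb R^d$ and sets $Y^1,\dots,Y^N\subset\mathbb R^d$ with $1\le m^j:=|Y^j|\le|X^j|$. We call these sets sequences and their elements tokens, and we put $M=\sum_j m^j$. A transformer $\mathrm T$ *interpolates* the dataset if $\mathrm T(X^j)=Y^j$ as sets for every $j\in[N]=\{1,\dots,N\}$.

An attention layer is *active* if its value matrix is nonzero. The *attention depth* is the number of active layers. A hardmax transformer is *$k$-sparse* on a dataset if, on every input $X^j$ and in every active layer, each token attains its maximal score at no more than $k$ positions.

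**Problem 1.1.** Find the least attention depth with which $k$-sparse transformers interpolate every dataset of $N$ sequences, whatever the input lengths.

### 1.3 Main results

Logarithms are in base two and all implied constants are absolute. For integers $N\ge4$ and $k\ge1$, define
$$\Delta(N,k)=\sqrt{\frac{\log N}{\log(k\log N)}}.$$

**Theorem 1.2 (Interpolation with sparse attention).** *Let $d\ge2$. Every dataset of $N$ sequences in $\mathbb R^d$ is interpolated by a $k$-sparse hardmax transformer with feed-forward width at most $4$,*
$$\mathcal O(M)\text{ blocks},\qquad \mathcal O(dM)\text{ parameters},\qquad\text{and attention depth }\mathcal O(1+\Delta(N,k)).$$
*The same bounds hold for top-$k$ softmax transformers at any temperature.*

The lower bound applies to the larger class of *$k$-selective networks*, defined in Section 3.3. These have up to $k$ heads per layer, each retrieving $k$ tokens, and are otherwise unrestricted.

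**Theorem 1.3 (Optimality).** *For every $d\ge1$, there is a dataset of $N$ sequences in $\mathbb R^d$, each with output $\{0\}$ or $\{e_1\}$, that no $k$-selective network of attention depth at most $\Delta(N,k)/16$ interpolates, even up to Hausdorff error less than $1/2$. This applies in particular to $k$-sparse hardmax and top-$k$ softmax transformers.*

**Remark 1.4.** On finitely many points, any composition of feed-forward layers agrees with one sufficiently wide layer. If the width is unrestricted, the optimal *total* number of blocks is therefore also $\Theta(1+\Delta(N,k))$.

### 1.4 Related work

The separation of sequences by attention goes back to the contextual mappings of [3]. For inputs of length $n$, it is achieved with $2n$ attention layers in [4]. Kajitsuka and Sato show that one softmax layer applied directly to the tokens suffices, whereas one hardmax layer does not [5]. They also show that one averaging layer suffices after a feed-forward network [6]. Universality with prescribed sparsity patterns is studied in [7], and interpolation by attention alone in [8].

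Constant-depth unique hard attention cannot compute parity [9, 10], so the answer to Problem 1.1 is unbounded for $k=1$. The sharp parity bound $\log n/\log\log n$ for parallel machines [12], however, concerns all $N=2^n$ inputs and is smaller than $\log\log N$. To our knowledge, neither bound in Section 1.3 was known, even for $k=1$.

Our proofs use several established ideas. The lower bound combines Håstad's switching lemma [13, 14] and the layer-by-layer method of Beame and Håstad [12] with small families of restrictions, in the spirit of [15, 16]. The upper bound treats attention as parallel communication, as in [17]. It borrows the key splitting of van Emde Boas [18], the computation of parity by exhaustive guessing (see [19]), multiway parallel search [20], and bit extraction by ReLU layers (see [22]). The reduction to $\mathcal O(N)$ relevant tokens and the use of additive fingerprints appear in [6]. Hat layers and the placement of leaders on a sphere come from [1]. The rate $\sqrt{\log N/\log\log N}$ is familiar from predecessor search [21], in a different model.

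### 1.5 Organization of the paper

Section 2 draws consequences for interpolation capacity. Section 3 specifies the architectures, and Section 4 develops the tools for the construction. Sections 5 and 6 prove the two theorems, and Section 7 concludes.

## 2 Implications for interpolation capacity

Let $N^\star(L,k)$ be the largest $N$ such that every dataset of $N$ sequences in $\mathbb R^d$, $d\ge2$, is interpolated by a $k$-sparse hardmax transformer of attention depth at most $L$.

**Corollary 2.1.** *For all $k\ge1$ and all $L$ above an absolute constant,*
$$N^\star(L,k)=(kL)^{\Theta(L^2)}.$$

*Proof.* The defining property is monotone in $N$, since datasets can be enlarged. Write the depth bound of Theorem 1.2 as $C(1+\Delta)$ and put $c=1/(8C^2)$. If $\log N=\lceil cL^2\log(kL)\rceil$ and $L$ is large, then $L\le\log N\le2cL^2\log(kL)$. Hence $\Delta\le L/(2C)$ and $C(1+\Delta)\le L$.

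If instead $\log N=\lceil2^{13}L^2\log(kL)\rceil$, then $\log(k\log N)\le17\log(kL)$. Hence $\Delta>16L$, and Theorem 1.3 applies. ∎

The two theorems also show that bounded attention depth is possible exactly when $k\ge N^{\Omega(1)}$. Moreover, the optimal depth remains $\Theta(\sqrt{\log N/\log\log N})$ as long as $k$ and the number of heads are bounded by fixed powers of $\log N$, with constants depending on those powers.

## 3 The transformer architecture

### 3.1 Feed-forward layers

A feed-forward layer of width $d'$ applies to each token the map
$$x\mapsto\eta x+W\sigma(Ux+\mathbf b).$$
Here $\sigma$ is the ReLU, $\eta\in\mathbb R$, $W,U^\top\in\mathbb R^{d\times d'}$ and $\mathbf b\in\mathbb R^{d'}$.

### 3.2 Self-attention layers

A hardmax layer acts by
$$x_i\mapsto\rho x_i+V\bar x_i,\qquad \bar x_i=\frac1{|\mathcal C_i|}\sum_{l\in\mathcal C_i}x_l,\qquad \mathcal C_i=\operatorname*{arg\,max}_l\,\langle Ax_i,x_l\rangle .$$
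Thus $k$-sparsity means $|\mathcal C_i|\le k$. In a top-$k$ softmax layer with temperature $\tau>0$, the vector $\bar x_i$ is the average of the $k$ highest-scoring tokens, with weights proportional to $\exp(\langle Ax_i,x_l\rangle/\tau)$. Ties are broken by position, and all tokens are used if there are fewer than $k$.

A block is a feed-forward layer followed by an attention layer, and a transformer is a composition of blocks. Our matrices $A$ and $V$ are multiples of $I_d$, so a block of width four has $\mathcal O(d)$ parameters. Our inactive layers have $\rho=1$ and $V=0$.

### 3.3 Selective networks

A *$k$-selective network* alternates arbitrary token-wise maps with attention layers of the following kind. There are at most $k$ heads. Each head scores a pair of tokens by an arbitrary function of their positions and current states. It returns to each token the positions and states of the $k$ tokens that it scores highest, breaking ties by position. The token's new state is an arbitrary function of its position, its old state and the returned data.

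This is the top-$k$ model of [11], without a compulsory causal mask, and it extends the model of [9, 10]. It contains top-$k$ softmax transformers. A $k$-sparse hardmax transformer agrees on its dataset with such a network, because $\mathcal C_i$ lies among the $k$ returned positions.

## 4 Useful technical results

We first reduce interpolation to a communication problem among the tokens.

### 4.1 Protocols

There is a set $D$ of at most $2N$ tokens for which the *traces* $Z^j=X^j\cap D$ are nonempty and pairwise distinct (cf. [6, 23]). To find it, start with one token from each sequence. While two traces coincide, add a token that belongs to just one of the two sequences. Each addition increases the number of distinct traces. We fix $D$ and give its elements the *identifiers* $1,\dots,|D|$.

In a *$\kappa$-protocol*, all tokens of a trace run the same fixed list of instructions, each with its own identifier as input. Every instruction reads existing bits and writes new ones. There are two kinds.

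- A *lookup* evaluates a fixed function on bit strings. Its size is the number of arguments with nonzero value.
- In a *round*, each token declares a *channel* and a *message*, both nonnegative integers, and is either a *speaker* or a *listener*. A channel may have at most $\kappa$ speakers. If it has none, all its tokens receive the largest message on it. Otherwise its listeners receive the mean of its speakers' messages, stored after multiplication by $\kappa!$, and its speakers receive $0$.

The *memory* of a protocol is the total number of input bits and written bits per token. Its *size* is the sum of the sizes of its lookups. It *identifies the traces* if, when run on $Z^j$, every token outputs $j$.

A Boolean gate is a lookup of size at most four. By the standard simulation of algorithms by circuits, a polynomial-time local computation therefore costs polynomial memory and size.

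### 4.2 Structural lemmas for transformer blocks

We store a bit string, read as an integer $z$, at the point $ze_1$.

**Lemma 4.1 (Local computation).** *Feed-forward layers of width at most $4$ can do the following.*

*i) Run a list of lookups with memory $B$ and size $S$, retaining only prescribed output bits, in $\mathcal O(S+B^3)$ layers.*

*ii) Map $(z_1+2^Bz_2)e_1$ to $z_1e_1+z_2e_2$ for all integers $0\le z_1,z_2<2^B$, in $\mathcal O(B)$ layers.*

*iii) Invert the map in ii) exactly in $\mathcal O(B)$ layers, even if both coordinates have been perturbed by at most $1/4$.*

*Proof.* i) For integers $a\le a'$, the function
$$\mathbf 1_{a,a'}(z)=\sigma(z-a+1)-\sigma(z-a)-\sigma(z-a')+\sigma(z-a'-1)$$
agrees on the integers with the indicator of $[a,a']$. One layer can thus add a constant to $z$ exactly when its leading bits form a given string.

Use strings of $2B$ bits, with the leading $B$ as scratch space. The cyclic shift
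$$z\mapsto2z-(2^{2B}-1)\mathbf 1_{2^{2B-1},2^{2B}}(z)$$
is one layer. In $\mathcal O(B)$ layers we can therefore erase a bit, or copy it to a zero position: shift it to the front, add the appropriate constant if it is one, and shift back.

For a lookup, copy the argument to the front. For each argument with nonzero value, use one layer to add that value into the unused output positions. Then erase the scratch space. There are at most $B$ lookups, which gives the stated count. The output bits are retained by further copies and erasures.

ii) and iii) The function $\theta(t)=2\sigma(t+\frac34)-2\sigma(t+\frac14)$ equals $0$ for $t\le-\frac34$ and $1$ for $t\ge-\frac14$. Writing $x_1,x_2$ for coordinates, the layers
$$x\mapsto x+\theta(x_2-2^a)\,(2^{a+B}e_1-2^ae_2),\qquad a=B-1,\dots,0,$$
transfer the bits of $z_2$ to the first coordinate, and the perturbation does not affect this. The analogous transfer in the opposite direction proves ii).

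For iii), follow the displayed layers by $x\mapsto\sigma(x_1)e_1$. The first coordinate is now within $1/4$ of $z_1+2^Bz_2$, and the second is zero. Transfer all $2B$ bits to the second coordinate, where they appear without error, and apply $x\mapsto\sigma(x_2)e_1$. ∎

Next, we realize channels as directions in the plane. Fix an integer $R\ge2$ and put $\Gamma=16R^6$. For integers $0\le c<R$, let
$$u_c=e_1+ce_2,\qquad u_c^\perp=-ce_1+e_2,\qquad t_c=\lceil\Gamma/\|u_c\|\rceil .$$
A token on channel $c$ carrying an integer *word* $0\le v<R$ is placed at
$$x=\begin{cases}(t_c-R+v)\,u_c&\text{if it is a listener},\\ t_cu_c+v\,u_c^\perp&\text{if it is a speaker}.\end{cases}\tag{4.1}$$
We require $v\ge1$ for speakers.

**Lemma 4.2 (Channels).** *The point (4.1) has integer coordinates in $[0,17R^6)$. It can be computed from the channel, role and word, and conversely, in time polynomial in $\log R$. Under hardmax attention with $A=I_d$:*

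*i) a speaker attends to the speakers with the largest word on its channel;*

*ii) a listener attends to all speakers on its channel or, if there are none, to the listeners with the largest word on its channel.*

*Proof.* Since $\|u_c\|\le R$, we have $t_c\ge16R^5$, and $x$ lies within $R^2$ of $\Gamma u_c/\|u_c\|$. This gives the range of the coordinates. The quantity $x_2/x_1-c$ is zero for a listener and equals $v(1+c^2)/(t_c-vc)\in(0,1)$ for a speaker. So $x$ determines $c$ and the role, and then $v$, by integer arithmetic.

The angle between two different directions $u_c$ has sine at least $R^{-2}$, hence cosine at most $1-R^{-4}/2$. If every token were at its point $\Gamma u_c/\|u_c\|$, scores within a channel would exceed scores across channels by at least $\Gamma^2R^{-4}/2=128R^8$. Moving to the points (4.1) changes each score by at most $2\Gamma R^2+R^4\le33R^8$. Every token therefore attends within its own channel. There,
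$$\langle\alpha u_c+\beta u_c^\perp,\ \alpha'u_c+\beta'u_c^\perp\rangle=\|u_c\|^2(\alpha\alpha'+\beta\beta').$$
Listeners have $0<\alpha<t_c$ and $\beta=0$, while speakers have $\alpha=t_c$ and $\beta>0$. Both claims follow. ∎

**Proposition 4.3 (Simulation).** *Suppose a $\kappa$-protocol with $r$ rounds, memory $B$ and size $S$ identifies the traces. Then the dataset is interpolated by a $\kappa$-sparse hardmax transformer of width at most $4$ and attention depth $r+1$, with*
$$\mathcal O\big(M+S+(B+\kappa)^{C}\big)$$
*blocks, where $C$ is absolute. The same bounds hold for top-$k$ softmax transformers, for every $k\ge\kappa$ and $\tau>0$.*

*Proof.* **Labels.** Choose $m^j$ *carriers* in each $X^j$ and match them with the tokens of $Y^j$. Label the tokens of $D$ by their identifiers, the remaining carriers by further distinct integers at most $3M$, and all other tokens by $0$.

One layer maps all input tokens injectively to the positive $e_2$-axis, using a generic affine functional. For each token with a nonzero label, a hat function of the second coordinate writes that label into the first coordinate. Each hat takes one layer of width three and is narrow enough to miss all other tokens. We then apply $x\mapsto\sigma(x_1)e_1$. This takes $\mathcal O(M)$ layers.

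**Tokens outside $D$.** In a preliminary round, all tokens listen on channel $0$, and those of $D$ send their identifiers. Everyone learns the largest identifier present. Each token outside $D$ then runs the protocol with that identifier as input, as a *shadow* of the corresponding token.

A shadow always listens, contributes no message, and records $0$ whenever its original speaks. By induction, it has the same protocol memory and chooses the same channels as its original. In particular, every occupied channel contains a token of $D$.

**Rounds.** The state of a token consists of its label and protocol memory. It is an integer $z<2^{B'}$, with $B'=B+\mathcal O(\log M)$. Let $\nu$ be the least integer with $2^\nu>\kappa!\,2^{B'}$. A token of $D$ with message $m$ uses the word $(m+1)2^\nu+z$, and a shadow uses the word $z$. The words of the tokens of $D$ are distinct and exceed those of all shadows.

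Choose a power of two $R$ above all possible words and channels, with $\log R=\mathcal O(B+\kappa\log\kappa+\log M)$. Move the tokens to the points (4.1) using Lemma 4.1. Apply attention with $A=I_d$, $V=\kappa!\,I_d$ and $\rho=17\kappa!\,R^6$. By Lemma 4.2, each set $\mathcal C_i$ is either a singleton or the set of speakers on one channel. The layer is thus $\kappa$-sparse.

The vector $\kappa!\,\bar x_i$ has integer coordinates in $[0,\rho)$. Dividing the output by $\rho$ with remainder therefore recovers both $x_i$ and $\kappa!\,\bar x_i$. From $x_i$, the token recovers its channel, role and state.

For a listener, consider $\langle\bar x_i,u_c^\perp\rangle/\|u_c\|^2$. If this is zero, there are no speakers, and $\bar x_i$ encodes the largest word, hence the largest message. Otherwise it is the mean word $\bar v$ of the speakers. By the choice of $\nu$, their mean message $\bar m$ satisfies
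$$\lfloor\kappa!\,\bar v/2^\nu\rfloor=\kappa!\,(\bar m+1).$$
So the round is simulated correctly. By Lemma 4.1 and $r\le B$, all encoding, decoding and lookups together take $\mathcal O(S)+(B+\kappa+\log M)^{\mathcal O(1)}$ layers. This is within the claimed bound, since any fixed power of $\log M$ is $\mathcal O(M)$.

**Outputs.** Every token now knows $j$ and its own label. List the output tokens of all sequences as $y_1,\dots,y_M$. Lookups of total size $\mathcal O(M)$ give each carrier of $X^j$ the index of its matched output, and give every other token of $X^j$ the index of a fixed element of $Y^j$.

Add to this index an integer $a$ exceeding the first coordinates of all outputs. Then apply
$$x\mapsto x+\mathbf 1_{a+i,a+i}(x_1)\,\big(y_i-(a+i)e_1\big),\qquad i=1,\dots,M.$$
These layers fix every point with $x_1\le a$, so tokens that have reached their outputs stay there. The resulting set is $Y^j$.

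**Softmax.** Use $A=\xi I_d$ instead. For $k\ge\kappa$, the $k$ selected positions include $\mathcal C_i$, so the layer converges to the hardmax layer as $\xi\to\infty$. Choose $\xi$ so that the error is at most $1/4$ on the finitely many tokens that occur. The error lies in the span of $e_1,e_2$, and Lemma 4.1 iii) removes it exactly after each round. ∎

### 4.3 Two communication routines

From now on, tokens are listeners unless stated otherwise, and idle tokens use private channels. One round lets a token announce a value on a channel, with all others sending $0$. One round also selects the token with the largest or smallest value of a given quantity.

In the next two lemmas, the trace is partitioned into classes. Each token knows the name of its class, which has $\mathcal O(\log N)$ bits.

**Lemma 4.4 (Gathering).** *Suppose each class has $\mathcal O(\log^2N)$ tokens and each token holds $\mathcal O(\log N)$ bits. In $\mathcal O((\log\log N)^3)$ rounds without speakers, every token can learn all identifiers and data in its class.*

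*Proof.* Pad the identifiers to $2^a$ bits, with $a=\mathcal O(\log\log N)$. Initially all tokens are *live*. We describe a phase that pairs off many of them.

The live tokens of a class start as one *team*, with their identifiers as keys. Split every key into an upper and a lower half. In two rounds, each token learns whether a teammate shares its upper half, by comparing the largest and smallest identifiers on the channel named by the team and that half.

Teammates sharing an upper half form a new team, with their lower halves as keys. The remaining members of the old team form one more team, with their upper halves as keys. A new team is named by appending to the old name a bit for the case and, in the first case, the shared half. Keys stay distinct within teams, so after $a$ such steps every team has at most two members.

A team with at least two members produces at least one such team and at most one singleton. Suppose a class has $n\ge2$ live tokens and ends with $q$ pairs. It never has more than $q$ non-singleton teams, so at most $aq$ singletons are created. Hence $n\le(a+2)q$.

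The members of each pair exchange all the data they have gathered, and the one with the smaller identifier ceases to be live. A phase takes $\mathcal O(a)$ rounds and removes at least a fraction $1/(a+2)$ of the live tokens. After $\mathcal O(a\log\log N)$ phases, one live token remains in each class and announces everything. ∎

**Lemma 4.5 (Summation).** *Suppose each class has between $1$ and $\kappa$ marked tokens, each holding a vector in $\mathbb F_2^b$. In $\mathcal O(1)$ rounds, every token can learn the sum of these vectors in its class.*

*Proof.* Reading the vectors as digit strings in base $\kappa+1$ reduces the task to summing integers. In two rounds, select a marked *chief* and, if one exists, a second marked token as *deputy*.

If there is a deputy, all marked tokens except the chief speak their values. They then speak again, with the deputy adding $1$. The difference of the two means is the reciprocal of the number of speakers, so the chief obtains their sum. It adds its own value and announces the result. ∎

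## 5 Proof of Theorem 1.2

### 5.1 Proof strategy

By Proposition 4.3, it suffices to design a protocol that identifies the traces. Fix $\kappa\ge1$, to be chosen in Section 5.5, and set
$$p=\left\lceil\sqrt{\log N\cdot\log(\kappa\log N)}\right\rceil,\qquad P=2^p.$$
The protocol has three steps.

1. **Allocation.** In $\mathcal O(1)$ rounds, the tokens divide themselves into small nonempty cells.
2. **Fingerprinting.** Groups of $P$ cells compute fingerprints of their contents, in about $p/\log(\kappa\log N)$ rounds.
3. **Search.** The groups test $P$ hypotheses at a time and find the sequence in about $(\log N)/p$ rounds.

The value of $p$ balances the last two costs.

### 5.2 Allocation

Let $\lambda=\lceil\log N\rceil$, $b=10\lambda$ and $K=81b^2$. We assign to each $x\in D$ an address $h(x)\in\{0,1\}^\lambda$, a colour in $\mathbb Z/10b\mathbb Z$, and a vector $\varphi(x)\in\mathbb F_2^b$. The *fingerprint* of $E\subseteq D$ is $\varphi(E)=\sum_{x\in E}\varphi(x)$.

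For a trace $Z$ and a string $\alpha\in\{0,1\}^\ell$, $0\le\ell\le\lambda$, the *cell* $Z_\alpha$ of level $\ell$ consists of the tokens of $Z$ whose address begins with $\alpha$. For $\ell\ge1$, the *test cell* of level $\ell$ is the one with $\alpha=0^{\ell-1}1$. Let $\ell(Z)$ be the largest level whose test cell contains every colour, or $0$ if there is none. The cells of level $\ell(Z)$ are called *basic*.

**Lemma 5.1.** *The assignment can be chosen so that, for all $j,j'$ and $\alpha$:*

*i) every basic cell of $Z^j$ has at most $K$ tokens, and at least $b$ tokens if $\ell(Z^j)\ge1$;*

*ii) if $Z^j_\alpha\ne Z^{j'}_\alpha$, then $\varphi(Z^j_\alpha)\ne\varphi(Z^{j'}_\alpha)$.*

*Proof.* Choose everything independently and uniformly. A binomial variable $\zeta$ with mean $\mu$ satisfies $\mathbb E\,2^\zeta\le e^\mu$ and $\mathbb E\,2^{-\zeta}\le e^{-\mu/2}$. By Markov's inequality,
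$$\mu/2-b<\zeta<2\mu+b\tag{5.1}$$
fails with probability at most $2^{1-b}$. Apply this to the size of every cell of every trace, and of every colour class within a cell. Each instance of ii) fails with probability at most $2^{-b}$. The total failure probability is at most
$$2^{\lambda+1}\big(2N(1+10b)+N^2\big)\,2^{-10\lambda}<1.$$
Fix an outcome with no failures.

Let $Z=Z^j$, $\ell=\ell(Z)$ and $\mu=|Z|2^{-\ell}$. If $\ell\ge1$, the test cell has at least $10b$ tokens, so (5.1) gives $\mu>4b$. Every basic cell then has more than $b$ tokens. This also shows that $\ell<\lambda$, since $|Z|2^{-\lambda}\le2$.

The test cell of level $\ell+1$ has an empty colour class, whose expected size is $\mu/(20b)$. By (5.1), $\mu<40b^2$. Every basic cell therefore has fewer than $80b^2+b\le K$ tokens. ∎

Each token obtains its address, colour and vector by a lookup of size at most $2N$. Since the test cells are disjoint, four rounds then compute $\ell(Z)$.

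In the first round, colours $2a$ and $2a+1$ of a test cell share a channel. In the second, colours $2a+1$ and $2a+2$ do. In both, the second colour of the pair sends $1$ and the first sends $0$. Each token of a test cell thus learns whether the next colour is present.

In the third round, each test cell learns whether any member found the next colour absent. A nonempty test cell contains every colour exactly when no member did. The fourth round announces to all tokens the largest level that passed this test, or $0$.

### 5.3 Fingerprinting

Write $\ell=\ell(Z)$, and call the cells of level $\max(\ell-p,0)$ *groups*.

**Lemma 5.2.** *In $\mathcal O(1+\Delta(N,\kappa))$ rounds, every token can learn the fingerprint of its group.*

*Proof.* *Case 1: $\kappa\ge K$.* Lemma 4.5 gives the fingerprints of the basic cells. We then lower the level by up to $\lfloor\log\kappa\rfloor$ at a time. To do so, select one representative per current cell and apply Lemma 4.5 within the larger cells. Since $\kappa\ge\log N$, the total of $\mathcal O(1+p/\log\kappa)$ rounds is as claimed.

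*Case 2: $\kappa<K$.* We use no speakers. By Lemma 4.4, every token learns the fingerprint of its basic cell and its own rank in that cell. If $\ell=0$, we are done. Otherwise, for each $\beta\in[b]$, the token of rank $\beta$ in each basic cell becomes a *worker* for bit $\beta$. Different bits use different channels, so we describe the procedure for one bit.

Suppose each worker knows this bit of the fingerprint of its cell of level $\ell-a$. Initially $a=0$. For $a\in\{0,1\}$, the two halves of each cell of level $\ell-a-1$ announce their bits in turn, and $a$ increases by one.

For $a\ge2$, we can increase $a$ by any integer $a'\le\min(\log a,\ell-a)$ in two rounds. Put $f=2^{a'}\le a$. A cell of level $\ell-a-a'$ has $f$ parts of level $\ell-a$. Each worker reads the last $f$ bits of the name of its basic cell as a guess $z\in\{0,1\}^f$ for the bits of these parts. By Lemma 5.1, every part contains a worker for every guess.

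The worker joins the channel named by the large cell and $z$. It sends $1$ if $z$ is wrong about its own part, and $0$ otherwise. Exactly the workers holding the correct guess receive $0$. In the second round, they announce the parity of that guess to the workers of the large cell.

We take the largest permitted increments until the level of the groups is reached. There are $\mathcal O(\sqrt p)$ steps with $a<\sqrt p$ and $\mathcal O(p/\log p)$ further steps. A second application of Lemma 4.4 assembles the $b$ bits in every basic cell.

In the present case, $\log(\kappa\log N)$ and $\log p$ are both $\Theta(\log\log N)$. The number of rounds is therefore
$$\mathcal O\big(p/\log p+(\log\log N)^3\big)=\mathcal O(\Delta(N,\kappa)).\qquad∎$$

### 5.4 Search

Let $Z=Z^j$. If $\ell\le p$, the only group is $Z$ itself. By Lemma 5.1 ii), a lookup of size $N$ recovers $j$ from $\varphi(Z)$. We may thus assume $\ell>p$. Each group then consists of $P$ nonempty basic cells, which we number by the last $p$ bits of their names.

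**The search tree.** For each such level $\ell$ that occurs, build a tree whose nodes are sets of sequence indices. The root is $\{j':\ell(Z^{j'})=\ell\}$, and singletons are leaves. At any other node $v$, choose a group name $g(v)$ for which $\varphi(Z^{j'}_{g(v)})$ is not constant over $j'\in v$. One exists by Lemma 5.1 ii). The children of $v$ are the classes of equal fingerprint, and each edge is labelled with its fingerprint.

No group name is used twice along a path from the root, and the trees have fewer than $2N$ nodes in total. Give the leaf $\{j'\}$ the number $j'$, and number the other nodes from $N+1$ onwards.

**One phase.** Suppose all tokens know a node $v_0$ containing $j$. Initially this is the root, found by a lookup on $\ell$. If $v_0$ is a leaf, the tokens stay idle.

Otherwise, call a node $v$ of the subtree rooted at $v_0$ *heavy* if it is not a leaf and $|v|>|v_0|/P$. The heavy nodes form a tree rooted at $v_0$. Its terminal nodes are disjoint subsets of $v_0$, so there are fewer than $P$ of them. Cover this tree by $P$ paths $\gamma_1,\dots,\gamma_P$ of heavy nodes starting at $v_0$, allowing repetitions.

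A token in the $i$-th basic cell of group $g$ checks whether $\gamma_i$ contains a node $v$ with $g(v)=g$. There is at most one. The token *flags* $v$ if $v$ is the last node of $\gamma_i$, or if $\varphi(Z_g)$ differs from the label of the next edge of $\gamma_i$. Three rounds follow.

1. On channel $i$, the tokens of the $i$-th basic cells select the flagged node nearest to $v_0$. All earlier edge labels agree with $Z$, so this is the deepest node of $\gamma_i$ containing $j$.
2. On a common channel, the deepest of these $P$ nodes is selected. It is the deepest heavy node $v^\star$ containing $j$.
3. The tokens of group $g(v^\star)$ look up the child of $v^\star$ labelled with their fingerprint and announce it to all.

This child contains $j$ and is not heavy. It is thus a leaf or has at most $|v_0|/P$ elements. After $\lceil(\log N)/p\rceil\le1+\Delta(N,\kappa)$ phases, every token knows $j$.

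**Size of the lookups.** Each phase uses two data-dependent lookups, restricted to the nodes $v_0$ at which that phase can start. The first maps $(v_0,g)$ to the list, over all $P$ paths, of the node using $g$, its depth, and its next edge label or an end mark. Its values have $\mathcal O(P\log N)$ bits, and it is nonzero only when $g=g(v)$ for some heavy node $v$. The second maps a heavy node $v$, the name $g(v)$ and an edge label to the corresponding child.

Their sizes are bounded by the numbers of heavy nodes and of edges leaving heavy nodes, respectively. The heavy trees belonging to all phases and all starting nodes are pairwise disjoint. The total size over all phases is therefore $\mathcal O(N)$.

### 5.5 Overall construction and complexity estimate

The protocol has $\mathcal O(1+\Delta(N,\kappa))$ rounds. Apart from lookups of total size $\mathcal O(N)$, all its local computations take time polynomial in $\kappa$, $P$ and $\log N$. Proposition 4.3 thus yields a transformer with
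$$\mathcal O\big(M+(\kappa P\log N)^{C'}\big)$$
blocks, where $C'$ is absolute.

Fix $\varepsilon>0$ with $C'(\varepsilon+\sqrt\varepsilon)<1$, and take $\kappa=\min(k,\lfloor N^\varepsilon\rfloor)$. Then $P\le N^{\sqrt\varepsilon+o(1)}$ uniformly in $k$, so $(\kappa P\log N)^{C'}=\mathcal O(N)$. Since $N\le M$, there are $\mathcal O(M)$ blocks and $\mathcal O(dM)$ parameters.

If $\kappa=k$, the attention depth is as claimed. Otherwise $\kappa\log N\ge N^\varepsilon$, so $\Delta(N,\kappa)\le\varepsilon^{-1/2}$ and the attention depth is $\mathcal O(1)$. This proves Theorem 1.2. ∎

## 6 Proof of Theorem 1.3

Put $L=\lfloor\Delta(N,k)/16\rfloor$. It suffices to find a hard dataset with at most $N$ sequences, since further sequences can be added freely. If $L=0$, take two inputs that share a token and give them different outputs. We assume $L\ge1$ from now on.

The inputs will encode bit strings, labelled by their parity. Fixing most of the bits at random simplifies one attention layer. We show that a short list of such restrictions, chosen before the network, suffices for every possible layer. Iterating these lists produces a small dataset that is hard for all networks.

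### 6.1 Parameters

Set
$$\nu=\left\lfloor\frac{\log N}{11L}\right\rfloor,\qquad n=2^\nu,\qquad s=2\nu,\qquad w=(k^2+1)s.$$
With $\mu=\log(k\log N)\ge1$, we have $\log N\ge256L^2\mu$, and hence $\nu\ge20L\mu$. Also $36w\le144k^2\log N\le2^{10\mu}$. It follows that
$$(36w)^{L+1}\le n,\qquad n^{11L}\le N.\tag{6.1}$$
In particular, $k\le n$.

For $\omega\in\{0,1\}^n$, let $X(\omega)$ be the sequence whose $i$-th token is $(2i+\omega_i)e_1$. Its output is $\{0\}$ if $\sum_i\omega_i$ is even and $\{e_1\}$ otherwise.

### 6.2 A short list of restrictions

A *term* is a conjunction of literals, and a *subcube* is obtained by fixing some variables. Given an ordered list of terms and a subcube, the *canonical decision tree* takes the first term not yet falsified and queries all its unset variables. It stops if that term is satisfied and repeats otherwise. Its leaves determine the first satisfied term, if there is one.

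**Lemma 6.1 (Switching lemma [13], in the form of [14, Lemma 1]).** *Consider an ordered list of terms with at most $w$ literals each. Independently, leave each variable free with probability $\delta<1/9$, and otherwise fix it to a uniform bit. The canonical decision tree has depth at least $s$ with probability at most $(9\delta w)^s$.*

A *scheme* on a subcube $Q\subseteq\{0,1\}^n$ consists of $n$ decision trees of depth at most $s$ in the free variables, together with, for each leaf, $k$ total orders on the set of all leaves. A point $\omega\in Q$ reaches one leaf in each tree. The *$i$-th view* of $\omega$ consists of the leaf reached in tree $i$ and, for each of that leaf's orders, the first $k$ reached leaves in that order.

**Lemma 6.2.** *Let $Q$ have dimension $q\ge288w$. There is a family $\mathcal R(Q)$ of at most $n^9$ subcubes of $Q$, each of dimension at least $q/(36w)$, with the following property. For every scheme on $Q$, there is a member of $\mathcal R(Q)$ on which each of the $n$ views is computed by a decision tree of depth at most $s$.*

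*Proof.* Fix a scheme and $i\in[n]$. Consider all tuples $(\zeta,E_1,\dots,E_k)$, where $\zeta$ is a leaf of tree $i$ and each $E_h$ is a set of $k$ leaves. The condition that all these leaves are reached is a term with at most $w$ literals. Discard contradictory terms. Sort the others by the sum, over $h$, of the ranks of the members of $E_h$ in the $h$-th order of $\zeta$.

A satisfied term must use the reached leaf of tree $i$. Among such terms, the sum is uniquely minimized when every $E_h$ consists of the first $k$ reached leaves. The first satisfied term is therefore exactly the $i$-th view.

Apply Lemma 6.1 with $\delta=1/(18w)$. With probability at least $1-n2^{-s}=1-1/n$, all views have decision trees of depth at most $s$. Since $\delta q\ge16$, Chernoff's bound shows that fewer than $\delta q/2$ variables stay free with probability at most $e^{-2}$. So a random subcube meets both requirements with probability at least $1/2$.

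We now count schemes. Each tree is specified by assigning a variable or a stop symbol to fewer than $2^{s+1}=2n^2$ nodes. There are at most $n^3$ leaves in all. The number of schemes is therefore at most
$$(n+1)^{2n^3}\big((n^3)!\big)^{kn^3}\le(n+1)^{2n^3}n^{3n^7}<2^{n^9}.$$
Draw $n^9$ independent random subcubes. All of them fail for a given scheme with probability at most $2^{-n^9}$. By the union bound, some draw works for every scheme. Discard its members of dimension below $q/(36w)$. ∎

### 6.3 The hard dataset

Let $\mathcal Q_0=\{\{0,1\}^n\}$ and
$$\mathcal Q_{t+1}=\bigcup_{Q\in\mathcal Q_t}\mathcal R(Q),\qquad 0\le t<L.$$
By (6.1), the members of $\mathcal Q_t$ have dimension at least $(36w)^{L+1-t}$. So Lemma 6.2 applies at every stage, and the members of $\mathcal Q_L$ have dimension greater than $s$.

For each $Q\in\mathcal Q_L$, take the point $\omega_Q$ whose free variables are all zero, together with its neighbours in $Q$. The dataset consists of the sequences $X(\omega)$ for all these points, with their parity outputs. Its size is at most $(n+1)n^{9L}\le N$.

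Consider any $k$-selective network with at most $L$ attention layers. Adding trivial layers and heads, we may assume it has exactly $L$ layers with $k$ heads each. We claim that for each $t\le L$ there is $Q_t\in\mathcal Q_t$ on which the state of every token after $t$ attention layers is computed from $\omega$ by a decision tree of depth at most $s$. Token-wise maps only relabel leaves, so they preserve this property.

For $t=0$, the state of token $i$ depends only on $\omega_i$. Suppose the claim holds for some $t<L$. Each leaf of the $n$ trees specifies a position and a state. For each leaf and each head of the next layer, order all leaves by decreasing score, breaking ties first by position and then arbitrarily. This defines a scheme on $Q_t$ whose $i$-th view determines the next state of token $i$. Lemma 6.2 supplies $Q_{t+1}$, which proves the claim.

On $Q_L$, the decision tree for the output of the first token queries at most $s$ variables at the point $\omega_{Q_L}$. Some free variable is not queried. Flipping it gives a second input of the dataset, with the opposite parity and the same first output token. That token cannot be at distance less than $1/2$ from both $0$ and $e_1$. This proves Theorem 1.3. ∎

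## 7 Conclusion

### 7.1 Summary of results

Exact interpolation of $N$ arbitrary sequences with $k$-sparse attention takes $\Theta(1+\Delta(N,k))$ attention layers. Equivalently, $L$ such layers have worst-case capacity $(kL)^{\Theta(L^2)}$. A single head acting in a two-dimensional plane attains this order, with a parameter count independent of the input lengths. Larger dimensions, more general scores and up to $k$ heads improve the attention depth by at most a constant factor.

### 7.2 Perspectives and open questions

**Precision.** The construction stores long bit strings in single coordinates, so its weights are large. We have not determined the smallest precision compatible with the optimal attention depth.

**Explicit constructions.** Lemmas 5.1 and 6.2 are probabilistic. An explicit hard dataset for the same bound would follow from explicit restriction families of polynomial size with the property in Lemma 6.2.

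**Individual datasets.** Our result concerns the worst case, whereas pairwise disjoint sequences need no attention at all. It would be useful to have a combinatorial measure of overlap that determines the attention depth of a given dataset.
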